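# NONNEGATIVE UNIMODAL MATRIX FACTORIZATION IS NP-HARD WITH THREE SOURCES AND FOUR SAMPLES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We prove that Nonnegative Unimodal Matrix Factorization (NuMF) in the Frobenius norm is NP-hard for matrices with four columns and factorization rank three, even when the peaks of the basis vectors are given. The reduction uses exponentially large entries, so it concerns exact or high-precision solutions. Without unimodality, the problem is solvable in polynomial time whenever the rank and the number of columns are fixed. For rank at most two and any fixed number of columns, we give a quasi-polynomial algorithm for NuMF. Hence rank three cannot be lowered unless all of NP has quasi-polynomial algorithms. We also construct $m\times4$ matrices on which exact alternating minimization has $2^{\Omega(m)}$ inequivalent fixed points with the same peaks.

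**Index Terms:** Nonnegative Matrix Factorization, Unimodality, NP-hardness, parametric quadratic programming

## 1. INTRODUCTION

Nonnegative Unimodal Matrix Factorization (NuMF), proposed by Ang, Gillis, Vandaele and De Sterck [1], approximates $n$ samples of length $m$ by nonnegative mixtures of $r$ single-peaked sources. This paper asks how far algorithms for it can be improved when $r$ and $n$ are constants.

**Definition 1 (Nu vector)** *A vector $\mathbf w\in\mathbb R^m_+$ is nonnegative unimodal (Nu) with peak $p$ if $w(1)\le\dots\le w(p)\ge\dots\ge w(m)$.*

**Definition 2 (NuMF, decision form)** *Given a rational matrix $\mathbf M\in\mathbb R_+^{m\times n}$, a rank $r$ and a rational $\Theta$, decide whether there are $\mathbf W\in\mathbb R_+^{m\times r}$ with Nu columns and $\mathbf H\in\mathbb R_+^{r\times n}$ such that*
$$\|\mathbf M-\mathbf{WH}\|_F^2\le\Theta. \tag{1}$$

**Remark 1** *In [1] the columns $\mathbf w_j$ of $\mathbf W$ sum to one. This does not change the set of products $\mathbf{WH}$, so we rescale freely and assume $\mathbf w_j\neq0$. With that normalization the sublevel sets are compact, so the minimum error is attained.*

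The algorithm in [1] is a heuristic that alternates between the factors and locates the peaks by brute force and multi-grid. Least squares with unimodal columns was studied earlier in [2]. For fixed $r$, the best $\mathbf W$ for a given $\mathbf H$ is found by solving $m^r$ convex quadratic programs. If $n$ is also fixed, only a constant number of unknowns remain, and one might expect a polynomial-time algorithm.

Earlier hardness results do not exclude this. Nonnegative Matrix Factorization (NMF) is NP-hard [3], even for $r=2$ [4], but it is polynomial when both $r$ and $n$ are fixed (Proposition 1). The hardness results for unimodal decompositions in [5] concern graphs with cycles and higher-dimensional domains.

**Contributions.** We show that NuMF is NP-hard for $(r,n)=(3,4)$, with entries written in binary, even if the peaks are known (Theorem 1). Thus no improvement of the peak search in [1] gives a polynomial-time global method unless P = NP. For $r\le2$ and fixed $n$, we give a quasi-polynomial algorithm (Theorem 2). Finally, we exhibit exponentially many fixed points of alternating minimization (Theorem 3).

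## 2. HARDNESS

We reduce from *Simultaneous Incongruences*, which is NP-complete [6, problem AN2]: given integers $1\le a_i\le b_i$ for $i\in[q]$, decide whether some integer $\theta$ satisfies $\theta\not\equiv a_i\pmod{b_i}$ for all $i$. We call such a $\theta$ *allowed*.

The reduction passes through a quadratic program with one concave term. General programs of this kind are NP-hard [7], but ours must have a fixed convex part and only monotonicity constraints. Its design draws on exponentially long regularization paths [8] and on the representation of a parabola by iterated tent maps [9]. As in [4], large entries hold part of the factorization in place.

By repeating pairs, assume $q\ge1600$. Choose $k\ge q$, polynomial in the input length, with $X:=2^{k-3}\ge\operatorname{lcm}(b_1,\dots,b_q)$. If an allowed integer exists, there is one in $[0,X]$.

We will choose several large parameters in turn. The notation $O_*(f)$ means at most $2^{\mathrm{poly}(k)}f$ in magnitude, where the polynomial does not depend on the parameter being chosen. All parameters will therefore have polynomially many bits. We write $\Delta u(t)=u(t+1)-u(t)$.

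### 2.1. Folding the real line

For one pair $(a,b)$, let $c_l=2^{k-3-l}b$ for $1\le l\le k-2$, and $c_{k-1}=b/2-1$. For $\theta\in\mathbb R$ define
$$\zeta_1=a-\theta,\qquad \zeta_{l+1}=|\zeta_l|-c_l\quad(1\le l<k).$$

**Lemma 1** *We have $\zeta_k\ge1-\operatorname{dist}(\theta,a+b\mathbb Z)$, with equality for $\theta\in[0,X]$.*

**Proof** Let $S_l=\{\pm c_l\pm\dots\pm c_{k-2}\}$ and $S_{k-1}=\{0\}$. For $l\le k-2$, the set $S_l$ is symmetric and its positive part is $c_l+S_{l+1}$. Hence $\operatorname{dist}(\zeta_l,S_l)=\operatorname{dist}(\zeta_{l+1},S_{l+1})$, which gives $|\zeta_{k-1}|=\operatorname{dist}(a-\theta,S_1)$.

The set $S_1$ consists of the odd multiples of $b/2$ of magnitude below $Xb$. The distance from $a-\theta$ to all odd multiples of $b/2$ is $b/2-\operatorname{dist}(\theta,a+b\mathbb Z)$. It is attained in $S_1$ when $|a-\theta|\le X$. □

### 2.2. A quadratic function that vanishes on a folded curve

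Let
$$\mathbf H_0=\begin{pmatrix}0&1&1\\1&0&1\\1&1&0\end{pmatrix},\qquad \mathbf G=\mathbf H_0\mathbf H_0^\top=\mathbf I+\mathbf{11}^\top.$$
For $\mathbf U\in\mathbb R^{m_0\times3}$ with $m_0=4kq$, put $Q(\mathbf U)=\|\mathbf{UH}_0\|_F^2\ge\|\mathbf U\|_F^2$.

Split the rows into $q$ consecutive *chains*, one for each pair $(a_i,b_i)$. Split each chain into $k$ *gadgets* of four rows. Let $\mathbf o$ be the indicator vector of the first rows of the chains, and set $x(\mathbf U)=\mathbf o^\top\mathbf u_2$. Define integers
$$N_{2k}=0,\quad N_{2k-1}=1,\quad N_{i-1}=8N_i-N_{i+1}.$$
They decrease with $i$. Put $\tau_l=5N_{2l}-N_{2l+1}$ for $0\le l<k$.

Within gadget $l$ we number the rows $1,\dots,4$. All formulas are written for odd $l$. **For even $l$, columns 2 and 3 are exchanged.** We use three kinds of constraints:

- *Ties:* $\Delta u_1(1)=\Delta u_3(1)=\Delta u_2(3)=\Delta u_3(3)=0$. If $l<k$, the step into the next gadget also satisfies $\Delta u_3(4)=\tau_lc_l$.
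- *Hinges:* $\Delta u_1(2)\ge0$ and $\Delta u_2(2)\ge0$.
- *Test*, only for $l=k$: $\Delta u_1(3)\ge0$.

Call $\mathbf U$ *admissible* if it satisfies all ties and hinges.

We now define a curve $\mathbf U_\theta$. In gadget $l$ put
$$\alpha=N_{2l-2}\zeta_l,\quad\beta=N_{2l-1}\zeta_l,\quad\gamma=N_{2l-1}|\zeta_l|,\quad\delta=N_{2l}|\zeta_l|,$$
and let the four rows of $\mathbf U_\theta$ be
$$\begin{pmatrix}
\alpha-2\beta-\gamma&-5\alpha+\beta&\alpha+\gamma\\
\alpha-2\beta-\gamma&-\alpha+3\beta-2\gamma&\alpha+\gamma\\
3\beta+2\gamma-\delta&-2\beta+\gamma-\delta&-\gamma+3\delta\\
\beta-\delta&-2\beta+\gamma-\delta&-\gamma+3\delta
\end{pmatrix}. \tag{2}$$
The increment of $\mathbf U_\theta$ at a test is
$$-2\beta-2\gamma=-4\max\{\zeta_k,0\}. \tag{3}$$

**Lemma 2** *Every $\mathbf U_\theta$ is admissible. One can compute in polynomial time an affine function $\theta(\mathbf U)$ and a quadratic function with rational coefficients*
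$$\Phi(\mathbf U)=Q(\mathbf U)-\rho^2x(\mathbf U)^2+\text{(affine function)},\qquad 0<\rho\le\sqrt{2/q},$$
*such that $\Phi(\mathbf U_\theta)=0$ and $\theta(\mathbf U_\theta)=\theta$ for all $\theta$, and*
$$\Phi(\mathbf U)\ge\|\mathbf U-\mathbf U_{\theta(\mathbf U)}\|_F^2\quad\text{for all admissible }\mathbf U. \tag{4}$$

**Proof** The ties inside a gadget are visible in (2). At the tie between gadgets $l$ and $l+1$, the two entries are
$$(3N_{2l}-N_{2l-1})|\zeta_l|=-\tau_l|\zeta_l|\qquad\text{and}\qquad-\tau_l\zeta_{l+1},$$
so the increment is $\tau_lc_l$. Put $\sigma=3N_{2l-1}-N_{2l}=N_{2l-2}-5N_{2l-1}>0$. The two hinge increments are
$$\sigma(|\zeta_l|-\zeta_l)\qquad\text{and}\qquad\sigma(|\zeta_l|+\zeta_l). \tag{5}$$
Hence $\mathbf U_\theta$ is admissible.

Multiplying row $t$ of (2) by $\mathbf G$ gives $\boldsymbol\nu_{t-1}-\boldsymbol\nu_t$, where
$$\begin{aligned}
\boldsymbol\nu_0&=(0,\,-8\alpha,\,0),\\
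\boldsymbol\nu_1&=(2\alpha+3\beta+\gamma,\;0,\;2\alpha+\beta-\gamma),\\
\boldsymbol\nu_2&=(4\gamma+4\beta,\;4\gamma-4\beta,\;0),\\
\boldsymbol\nu_3&=(0,\;\gamma-3\beta,\;-\beta-\gamma-4\delta),\\
\boldsymbol\nu_4&=(0,\,0,\,-8\delta).
\end{aligned}$$
Let $\mathbf U$ be admissible and let $\mathbf E=\mathbf U-\mathbf U_\theta$, with rows $\mathbf E(t)$. The gadget contributes to $\langle\mathbf U_\theta\mathbf G,\mathbf E\rangle$ the amount
$$-8\alpha\,e_2(1)+8\delta\,e_3(4)+\sum_{t=1}^3\boldsymbol\nu_t\cdot\Delta\mathbf E(t).$$
The terms $t=1,3$ vanish because of the ties. The term $t=2$ is nonnegative, since $\boldsymbol\nu_2\ge0$ is orthogonal to the increments (5) and $\mathbf U$ satisfies the hinges.

Now sum along a chain. At the tie between gadgets $l$ and $l+1$, the two entries of $\mathbf E$ agree. Their coefficients add up to $8N_{2l}(|\zeta_l|-\zeta_{l+1})=8N_{2l}c_l$, which does not depend on $\theta$. The coefficient at the end of the chain is zero, and the one at its start is $8N_0(\theta-a_i)$. Therefore
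$$\langle\mathbf U_\theta\mathbf G,\mathbf E\rangle\ge8N_0\theta\,x(\mathbf E)+L(\mathbf E)$$
for an explicit linear form $L$ independent of $\theta$.

Set $f_\theta(\mathbf U)=Q(\mathbf U)-16N_0\theta\,x(\mathbf U)-2L(\mathbf U)$ and $\psi(\theta)=f_\theta(\mathbf U_\theta)$. Expanding $Q(\mathbf U_\theta+\mathbf E)$ yields
$$f_\theta(\mathbf U)-\psi(\theta)\ge Q(\mathbf U-\mathbf U_\theta)\quad\text{for admissible }\mathbf U. \tag{6}$$
Thus $\psi$ is a minimum of affine functions of $\theta$. It is concave, and has the supergradient
$$-16N_0\,x(\mathbf U_\theta)=-16N_0\tau_0\Big(q\theta-\sum_ia_i\Big)$$
at every $\theta$. This supergradient is affine, so $\psi$ is a quadratic polynomial with leading coefficient $-8N_0\tau_0q$. We compute it from this derivative and $\psi(0)$.

Define $\Phi(\mathbf U)=\min_\theta\,(f_\theta(\mathbf U)-\psi(\theta))$, and let $\theta(\mathbf U)$ be the unique minimizer. Completing the square gives the stated form, with $\rho^2=8N_0/(\tau_0q)\le2/q$. The other claims follow from (6). □

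### 2.3. Passing to monotone columns

The concave term of $\Phi$ is small on Nu vectors.

**Lemma 3** *Every Nu vector $\mathbf w\in\mathbb R^{m_0}$ satisfies $\mathbf o^\top\mathbf w\le3\|\mathbf w\|_2$.*

**Proof** The $q$ rows $t_i$ marked by $\mathbf o$ are $4k$ apart. Discard the nearest marked row on each side of the peak. For each remaining $t_i$, we have $w\ge w(t_i)$ on the $4k$ rows that start at $t_i$ and run towards the peak. These sets of rows are disjoint. By Cauchy–Schwarz, the remaining values sum to at most $\sqrt{q/(4k)}\,\|\mathbf w\|_2\le\|\mathbf w\|_2$. □

Call a matrix *monotone* if its columns are nonnegative and nondecreasing.

**Lemma 4** *One can compute in polynomial time a rational $\mathbf Z\in\mathbb R_+^{m_0\times3}$ and a rational $C$ such that*
$$\Psi(\mathbf V)=\|\mathbf Z-\mathbf{VH}_0\|_F^2-\rho^2(\mathbf o^\top\mathbf v_2)^2+C$$
*has the following properties, for some affine function $\vartheta$.*

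1. *For each allowed $\theta\in[0,X]$ there is a monotone $\mathbf V_\theta$ with entries at most $2^{\mathrm{poly}(k)}$, with $\Psi(\mathbf V_\theta)=0$ and $\vartheta(\mathbf V_\theta)=\theta$.*
2. *If $\mathbf V$ is monotone and $\Psi(\mathbf V)\le1$, then $\operatorname{dist}(\vartheta(\mathbf V),a_i+b_i\mathbb Z)>1/2$ for all $i$.*

**Proof** Choose $B$ so that all entries of $\mathbf U_\theta$ have magnitude at most $B/2$ for $\theta\in[0,X]$. Let $\omega_j(t)$ be the prescribed increment at a tie, zero at a hinge or test, and $-B$ everywhere else. Take $\bar{\mathbf V}$ with all entries at least $B$ and $\Delta\bar v_j(t)=-\omega_j(t)$. For a large integer $P$, define
$$\Psi(\mathbf V)=\Phi(\mathbf V-\bar{\mathbf V})+P\sum_{\text{ties }(j,t)}\Delta v_j(t).$$
Completing the square puts $\Psi$ in the stated form, with $\mathbf Z=(\bar{\mathbf V}+\mathbf Y)\mathbf H_0$ and $\mathbf Y$ independent of $\bar{\mathbf v}_1,\bar{\mathbf v}_3$. Once $P$ is fixed, we add a large constant to these two columns. This makes $\mathbf Z\ge0$, because rows 1 and 3 of $\mathbf H_0$ sum to $(1,2,1)$. It does not affect the estimates below.

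For the first property, take $\mathbf V_\theta=\bar{\mathbf V}+\mathbf U_\theta$. By Lemma 1 and (3), $\mathbf U_\theta$ passes all tests. Hence $\mathbf V_\theta$ is monotone and $\Psi(\mathbf V_\theta)=0$.

For the second, let $\mathbf U=\mathbf V-\bar{\mathbf V}$. The penalty is nonnegative, so $\Phi(\mathbf U)\le1$. Lemma 3 applied to $\mathbf v_2$ gives $|x(\mathbf U)|\le3\|\mathbf U\|_F+O_*(1)$. Since $9\rho^2<1/2$,
$$\Phi(\mathbf U)\ge\tfrac12\|\mathbf U\|_F^2-O_*(1+\|\mathbf U\|_F).$$
It follows that $\|\mathbf U\|_F=O_*(1)$, and then that the total violation of the ties is $O_*(1/P)$.

Obtain $\mathbf U'$ from $\mathbf U$ by resetting each tie increment to its prescribed value, keeping the first row and all other increments. Then $\mathbf U'$ is admissible, passes the tests, and is within $O_*(1/P)$ of $\mathbf U$. For large $P$ we get $\Phi(\mathbf U')\le3/2$.

Put $\vartheta(\mathbf V)=\theta(\mathbf U')$. This is affine in $\mathbf V$ and equals $\theta$ at $\mathbf V_\theta$. By (3) and (4), in every chain the value of $\zeta_k$ at $\vartheta(\mathbf V)$ satisfies
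$$4\zeta_k\le\sqrt2\,\|\mathbf U'-\mathbf U_{\vartheta(\mathbf V)}\|_F\le\sqrt3.$$
So $\zeta_k<1/2$, and Lemma 1 completes the proof. □

### 2.4. The reduction to NuMF

We append three spikes that fix the peaks and force the first three columns of $\mathbf H$ to be close to $\mathbf H_0$. A fourth sample supplies the concave term of $\Psi$.

Let $D$ bound the entries of the matrices $\mathbf V_\theta$. For a large integer $\Lambda$, put $\Lambda_0=\lfloor\rho\Lambda\rfloor$, $\Lambda_2=\Lambda$ and $\Lambda_1=\Lambda_3=\Lambda^2$. Let $\mathbf T\in\mathbb R^{5\times3}$ have all entries $D$, except for $T(2j-1,j)=D+\Lambda_j$, $j\in[3]$. With $m=m_0+5$, define
$$\mathbf M=\begin{pmatrix}\mathbf Z&\Lambda_0\mathbf o\\ \mathbf{TH}_0&\mathbf 0\end{pmatrix}\in\mathbb R_+^{m\times4},\qquad\Theta=q\Lambda_0^2-C+\tfrac12. \tag{7}$$
We call row $m_0+2j-1$ *spike $j$*, and pad $\mathbf o$ with five zeros when needed.

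**Theorem 1** *NuMF is NP-hard for $r=3$ and each fixed $n\ge4$. This holds even if every solution of (1) is promised to have its peaks at rows $m-4$, $m-2$ and $m$. NuMF is also NP-hard for each fixed $r>3$ and $n\ge5$.*

**Proof** We first show that, for $r=3$, instance (7) is feasible exactly when an allowed integer exists.

*From an allowed integer to a factorization.* Let $\theta\in[0,X]$ be allowed, and stack $\mathbf V_\theta$ on $\mathbf T$ to form $\mathbf W$. Its columns are Nu. Put $y=\rho\,\mathbf o^\top\mathbf w_2\ge0$ and $\mathbf H=[\mathbf H_0,\ (0,y/\Lambda,0)^\top]$. The squared error in the fourth column is
$$q\Lambda_0^2-2\frac{\Lambda_0}{\Lambda}\,y\,\mathbf o^\top\mathbf w_2+\frac{y^2\|\mathbf w_2\|_2^2}{\Lambda^2}=q\Lambda_0^2-y^2+O_*(1/\Lambda).$$
The total squared error is thus $q\Lambda_0^2+\Psi(\mathbf V_\theta)-C+O_*(1/\Lambda)$, which is at most $\Theta-1/4$ for large $\Lambda$.

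*From a factorization to an allowed integer.* Let $(\mathbf W,\mathbf H)$ satisfy (1). Write $\mathbf H=[\mathbf K,\mathbf g]$, and let $e$ be the Frobenius norm of the residual in the first three columns. Nonnegativity gives $\|\mathbf{Wg}\|_2^2\ge\sum_jg_j^2\|\mathbf w_j\|_2^2$. Using this in the fourth column and minimizing over each $g_j$, we obtain
$$e^2+C-\Lambda_0^2\sum_{j=1}^3\frac{(\mathbf o^\top\mathbf w_j)^2}{\|\mathbf w_j\|_2^2}\le\frac12. \tag{8}$$
We apply this inequality three times.

First, Lemma 3 gives $e^2\le27\rho^2\Lambda^2+O_*(1)$. Since $27\rho^2\le54/1600<1/25$, we have $e\le\Lambda/5$ for large $\Lambda$.

Multiply each $\mathbf w_j$ by half the sum of row $j$ of $\mathbf K$, and call the result $\hat{\mathbf W}$. The vector $\hat{\mathbf W}\mathbf 1$ is within Euclidean distance $e$ of half the sum of the first three columns of $\mathbf M$. The latter vector equals $\Lambda_j+3D$ at spike $j$, and is at most some $\eta=O_*(1)$ elsewhere. So all entries of $\hat{\mathbf W}$ outside the spike rows are at most $\eta+e$.

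Each spike row has an entry above $\eta+e$, because $\Lambda-e>3(\eta+e)$. A Nu column can exceed $\eta+e$ in only one spike row, since ordinary rows separate the spikes. Columns and spikes are therefore matched one to one, and no row of $\mathbf K$ is zero.

Relabel and rescale so that $\mathbf W=\hat{\mathbf W}$, the rows of $\mathbf K$ sum to 2, and $\mathbf w_j$ peaks at spike $j$. Inequality (8) is unchanged. The peak value is $\Lambda_j+O_*(1+e)$, and is at least $\Lambda_j-3e-2\eta\ge\Lambda_j/3$. All other entries are at most $\eta+e$. In particular the promise holds, and the first $m_0$ rows of $\mathbf W$ form a monotone matrix $\mathbf V$.

Second, $\|\mathbf V\|_F\le\|\mathbf{V1}\|_2\le e+O_*(1)$. Hence (8) and Lemma 3 give
$$e^2\le81\rho^2\big(e+O_*(1)\big)^2+O_*(1).$$
As $81\rho^2<1/4$, we conclude that $e=O_*(1)$.

Third, the residual at spike $j$ now shows that row $j$ of $\mathbf K-\mathbf H_0$ is $O_*(1/\Lambda_j)$. Consequently
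$$e^2\ge\|\mathbf Z-\mathbf{VH}_0\|_F^2-O_*(1/\Lambda).$$
Also $\|\mathbf w_j\|_2=\Lambda_j+O_*(1)$. So $\Lambda_0/\|\mathbf w_j\|_2$ equals $\rho+O_*(1/\Lambda)$ for $j=2$, and is $O_*(1/\Lambda)$ for $j=1,3$. Inequality (8) becomes
$$\Psi(\mathbf V)\le\tfrac12+O_*(1/\Lambda)\le1.$$
By Lemma 4, an integer nearest to $\vartheta(\mathbf V)$ is allowed.

*Larger $n$ and $r$.* Appending zero columns does not change the optimum. For $r>3$, use the threshold $\Theta-1/4$ and the block diagonal matrix with blocks $\mathbf M$ and $(0,\Lambda',\dots,0,\Lambda')^\top$. The second block has $r-3$ spikes of large height $\Lambda'$. An allowed integer gives a solution by fitting these spikes exactly.

Conversely, in any solution each new spike receives at least $\Lambda'/(2r)$ from some rank-one term. The separating zeros force these terms to be distinct. Such a term is $O_*(1)$ in the first four columns at its spike, and $O_*(1)$ in the fifth column on the rows of $\mathbf M$. Having rank one, it is $O_*(1/\Lambda')$ on the block $\mathbf M$. Deleting these terms leaves a solution of (7) with $r=3$. □

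**Remark 2 (Precision)** *The high precision in Theorem 1 is necessary. Scale the rows of an optimal $\mathbf H$ to sum to one, so that $\|\mathbf W\|_F\le\|\mathbf{WH1}\|_2\le2\sqrt n\|\mathbf M\|_F$. For fixed $r$ and $n$, try all peaks and all $\mathbf H$ on a grid of mesh $\varepsilon$. This finds a residual norm within $O(\varepsilon)\|\mathbf M\|_F$ of the optimum, in time polynomial in the input size and $1/\varepsilon$. By the gap of $1/4$ in the proof, $1/\varepsilon$ cannot be replaced by $\log(1/\varepsilon)$ unless P = NP.*

## 3. ALGORITHMS

We now show that Theorem 1 depends on both unimodality and the third source. Throughout this section, $r$ and $n$ are fixed.

We use three facts about $s$ polynomials of degree at most $d$ in a fixed number of real variables [10]:

- They realize $(sd)^{O(1)}$ sign vectors, which can be listed in polynomial time.
- Eliminating the quantifiers from a formula in them leaves $(sd)^{O(1)}$ polynomials of degree $d^{O(1)}$.
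- A sentence in them can be decided in time polynomial in its length and $d$.

### 3.1. Without unimodality

The following is a routine consequence of these facts.

**Proposition 1** *For fixed $r$ and $n$, the existence of $\mathbf W,\mathbf H\ge0$ satisfying (1) is decidable in polynomial time.*

**Proof** Given $\mathbf H$, the best fit to a row of $\mathbf M$ is its least squares fit by some linearly independent set of rows of $\mathbf H$, with nonnegative coefficients. The signs of $O(1)$ polynomials of bounded degree in $\mathbf H$ determine a best set. List the sign vectors of these $O(m)$ polynomials, taken over all rows. For each sign vector, the total error is a rational function of $\mathbf H$ of bounded degree, as only $2^r$ denominators occur. Testing it against $\Theta$ is a sentence in $rn$ variables. □

### 3.2. Two unimodal sources

Unimodality couples the rows, so we must count the possible sets of active constraints. Let $r=2$. Fix peaks $p_1,p_2$, and put $\sigma_j(t)=1$ for $t<p_j$ and $\sigma_j(t)=-1$ otherwise. Let $\mathbf H\ge0$ have rank two.

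**Definition 3 (Local solution)** *A local solution on an interval of rows $I=[s,s']$ consists of row vectors $\mathbf w(t)\in\mathbb R^2$, $t\in I$, and $\boldsymbol\lambda(t)\in\mathbb R^2$, $s-1\le t\le s'$, such that*
$$\mathbf w(t)\mathbf{HH}^\top-\mathbf M(t,:)\mathbf H^\top=\boldsymbol\lambda(t-1)-\boldsymbol\lambda(t)\qquad(t\in I), \tag{9}$$
$$\sigma_j(t)\Delta w_j(t)\ge0,\quad\sigma_j(t)\lambda_j(t)\ge0,\quad\Delta w_j(t)\lambda_j(t)=0\qquad(s\le t<s'). \tag{10}$$
*Its pattern is the set of $(j,t)$ with $s\le t<s'$ and $\Delta w_j(t)-\lambda_j(t)>0$.*

By the KKT conditions, the optimal $\mathbf W$ for given $\mathbf H$ and peaks yields a local solution on $[1,m]$.

**Lemma 5** *For fixed $\mathbf H$, peaks and $I$, at most $m^8$ patterns occur.*

**Proof** By (10), scaling the rows of $\mathbf H$ to unit length does not change the patterns. Their inner product is then some $\kappa\in[0,1)$. Given two local solutions, put
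$$d_j=\pm(\Delta w_j-\Delta w'_j),\qquad\phi_j=\pm(\lambda'_j-\lambda_j),\qquad z_j=d_j+\phi_j,$$
with the plus sign for $j=1$ and the minus sign for $j=2$.

Consider the ladder graph with nodes $(j,t)$, $s\le t<s'$. Its two rails correspond to the values of $j$, and its rungs to the values of $t$. By (10), $d\phi\ge0$ at every node. Subtracting consecutive equations (9) gives
$$\big(d_j(t)-\kappa d_{3-j}(t)\big)+\big(\phi_j(t)-\phi_j(t-1)\big)+\big(\phi_j(t)-\phi_j(t+1)\big)=0. \tag{11}$$

We claim that every connected component $\Omega$ of $\{z>0\}$ reaches an end of the ladder. Suppose it does not, and sum (11) over $\Omega$. Both $d$ and $\phi$ are nonnegative on $\Omega$ and nonpositive at its outside neighbors. The $d$ terms therefore total at least $(1-\kappa)\sum_\Omega d$. The $\phi$ terms cancel on rail edges inside $\Omega$, and are nonnegative on rail edges leaving it. If $v$ is a leftmost node of $\Omega$, the sum is at least $(1-\kappa)d(v)+\phi(v)>0$, a contradiction. The same claim holds for $\{z<0\}$.

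Next, $z$ cannot alternate strictly in sign at five positions $t_1<\dots<t_5$ of one rail. Otherwise, by symmetry, assume that the node at $t_3$ is positive and is joined to the left end by a positive path. The node at $t_2$ is joined to an end by a negative path. Both paths then cross $[t_1,t_2]$, or both cross $[t_2,t_3]$. On that interval every rung has one positive and one negative node, and consecutive rungs are joined by a positive rail edge. So the sign on each rail is constant there, a contradiction.

It follows that the patterns do not shatter any five positions of a rail, since the traces $\{t_1,t_3,t_5\}$ and $\{t_2,t_4\}$ would give such an alternation. By Sauer's lemma [11], a family of subsets of an $N$-element set that shatters no five elements has at most $(N+1)^4$ members. Each rail thus has at most $m^4$ traces. □

To let $\mathbf H$ vary, we merge intervals in logarithmically many rounds. This idea comes from parametric shortest paths [12] and parametric search [13].

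**Theorem 2** *For $r\le2$ and each fixed $n$, NuMF can be decided in time $m^{O(\log m)}\operatorname{poly}(\ell)$, where $\ell$ is the input length.*

**Proof** Let $r=2$. Assume $n\ge2$ by appending a zero column, and treat each of the $m^2$ pairs of peaks separately.

A pattern specifies, for each $(j,t)$, one of the equations $\Delta w_j(t)=0$ or $\lambda_j(t)=0$. Fix the end values $\mathbf f=(\boldsymbol\lambda(s-1),\boldsymbol\lambda(s'))\in\mathbb R^4$. These equations and (9) are then the optimality conditions of a strictly convex quadratic program with independent equality constraints. By Cramer's rule, their unique solution is a rational function of $(\mathbf H,\mathbf f)$ of degree $O(m)$, computable in polynomial time. After eliminating $\mathbf f$, the set of $\mathbf H$ for which a given pattern occurs is described by $m^{O(1)}$ polynomials of degree $m^{O(1)}$.

We now count the patterns on an interval $I$ over all $\mathbf H$. At level $h$, split $I$ into consecutive pieces of $2^h$ rows, the last possibly shorter. Put two matrices $\mathbf H$ in the same class if they give the same set of patterns on every piece. At level 0 there is one class.

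Fix a class at level $h$. By Lemma 5, each piece at level $h+1$ has at most $4m^{16}$ candidate patterns: we choose a pattern on each half, and the status of the two constraints between the halves. The signs of $m^{O(1)}$ polynomials in $\mathbf H$ determine which candidates occur, on all pieces at once. Thus the number of classes grows by a factor $m^{O(1)}$ per level. After $\lceil\log_2m\rceil$ levels there are $m^{O(\log m)}$ classes, each with at most $m^8$ patterns on $I$.

The algorithm lists the patterns that occur on $[1,t]$ for some $\mathbf H$, for $t=1,\dots,m$. It tries the four extensions of each pattern on the previous list. Each trial is a sentence in $2n+4$ variables.

For each pattern on $[1,m]$, it then tests the following sentence: for every $\varepsilon>0$ there are $\mathbf f$ and a rank-two $\mathbf H\ge0$ such that the associated $\mathbf W$ is Nu with the chosen peaks and has squared error below $\Theta+\varepsilon$. Rank-two matrices are dense in $\mathbb R_+^{2\times n}$, the lists are finite, and the minimum error is attained. Hence some test succeeds exactly when (1) is feasible.

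For $r=1$, the same proof applies with a single rail and no $\kappa$ term. □

## 4. EXAMPLES

**On the number of fixed points.** Call a feasible pair *blockwise optimal* if $\mathbf H$ is optimal for $\mathbf W$, and $\mathbf W$ is optimal for $\mathbf H$ over all choices of peaks. Here the columns of $\mathbf W$ sum to one. No update of a row of $\mathbf H$ or a column of $\mathbf W$, as used in [1], can improve such a pair.

**Theorem 3** *For infinitely many $m$ there is an $m\times4$ matrix with $2^{\Omega(m)}$ blockwise optimal pairs for $r=3$. They have the same peaks and lie in different connected components of one sublevel set, even after identifying permutations.*

**Proof** Use (7) with $q=1600$, all pairs $(a_i,b_i)=(2,2)$, and any $k\ge q$. Then $m=6400k+5$, and the allowed integers are the odd ones.

The proof of Theorem 1 assigns a number $\vartheta(\mathbf V)$ to each solution of (1). This assignment is continuous and invariant under permutations. By Lemma 4, it avoids the even integers and takes every odd value in $[0,X]$. The sublevel set therefore has at least $2^{k-4}$ inequivalent components.

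Minimize the error over one component, which is compact. If replacing $\mathbf H$ improved the minimizer, then by convexity the segment to the better pair would stay in that component, a contradiction. The same argument applies to $\mathbf W$. Indeed, row $j$ of $\mathbf H$ determines the spike at which $\mathbf w_j$ peaks in any solution of (1), so the segment consists of matrices with Nu columns. □

**On data near the identifiable case.** Keep only the three entries $\Lambda_j$ in $\mathbf W$, and take $\mathbf H=[\mathbf H_0,\mathbf 0]$. The sources then have strictly disjoint supports, as in [1, Theorem 2]. For large $\Lambda$, the matrix (7) differs from this product in each entry by less than 4% of the smallest spike, and increasing $q$ lowers this to any fixed percentage. Small entrywise noise on identifiable data therefore already makes NuMF NP-hard. The Frobenius norm of this noise is, however, comparable to that of the weakest source.

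## 5. CONCLUSION

We showed that NuMF is NP-hard with three sources, four samples and known peaks, whereas NMF with these dimensions is polynomial. With at most two sources and a fixed number of samples, NuMF can be decided in quasi-polynomial time. Our results do not settle whether that time can be made polynomial, or whether three sources are already hard with two or three samples.

## 6. REFERENCES

[1] A. M. S. Ang, N. Gillis, A. Vandaele, and H. De Sterck, "Nonnegative unimodal matrix factorization," in *Proc. IEEE ICASSP*, 2021.

[2] R. Bro and N. Sidiropoulos, "Least squares algorithms under unimodality and non-negativity constraints," *Journal of Chemometrics*, vol. 12, pp. 223–247, 1998.

[3] S. Vavasis, "On the complexity of nonnegative matrix factorization," *SIAM Journal on Optimization*, vol. 20, pp. 1364–1377, 2009.

[4] A. Vandaele, "Strong NP-hardness of rank-2 nonnegative matrix factorization," arXiv:2610.21874, 2026. That paper also reports a concurrent NP-hardness proof posted by Colbrook.

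[5] M. Assif P K and Y. Baryshnikov, "Minimal unimodal decomposition is NP-hard on graphs," arXiv:2510.05944, 2025.

[6] M. Garey and D. Johnson, *Computers and Intractability*, Freeman, 1979.

[7] P. Pardalos and S. Vavasis, "Quadratic programming with one negative eigenvalue is NP-hard," *Journal of Global Optimization*, vol. 1, pp. 15–22, 1991.

[8] B. Gärtner, M. Jaggi, and C. Maria, "An exponential lower bound on the complexity of regularization paths," *Journal of Computational Geometry*, vol. 3, pp. 168–195, 2012.

[9] D. Yarotsky, "Error bounds for approximations with deep ReLU networks," *Neural Networks*, vol. 94, pp. 103–114, 2017.

[10] S. Basu, R. Pollack, and M.-F. Roy, *Algorithms in Real Algebraic Geometry*, 2nd ed., Springer, 2006.

[11] N. Sauer, "On the density of families of sets," *Journal of Combinatorial Theory, Series A*, vol. 13, pp. 145–147, 1972.

[12] D. Gusfield, *Sensitivity Analysis for Combinatorial Optimization*, Ph.D. thesis, University of California, Berkeley, 1980.

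[13] N. Megiddo, "Applying parallel computation algorithms in the design of serial algorithms," *Journal of the ACM*, vol. 30, pp. 852–865, 1983.
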